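# Near-Optimal Step Selection for the Monotone Gradient Method on Quasi-Self-Concordant Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the gradient method can gain from the choice of steps if it uses no momentum and never increases the objective. Let the objective be convex, $L$-smooth and $M$-quasi-self-concordant, with a minimizer at distance $R$ from the starting point. We give a deterministic adaptive rule which, knowing only $L$ and the number of trials, reaches accuracy $\varepsilon$ after $\widetilde O\big((LR^2/\varepsilon)^{1/2}(1+MR)^{1/3}\big)$ gradient evaluations. Under gradient dominance it also has an accelerated linear rate. For $MR\le(LR^2/\varepsilon)^{3/4}$ and large dimension, the bound is optimal up to logarithmic factors, even among monotone steps chosen with full knowledge of the objective. Constraints destroy this rate: on box-constrained quadratics with condition number $\kappa$, the monotone projected gradient method can need $\Omega(\kappa^{3/4})$ steps.

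## 1. Introduction

Consider minimization of a convex function $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient by the method
$$x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad \eta_k\ge0. \tag{1}$$
Let $x^*$ be a minimizer, $f^*=f(x^*)$, $R=\|x_0-x^*\|$ and $\Delta=f(x_0)-f^*$. The norm is Euclidean. The step $1/L$ gives accuracy $\varepsilon$ after $O(LR^2/\varepsilon)$ iterations. Under the gradient dominance condition [2, 3]
$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*), \tag{2}$$
it needs $O(\kappa\ln(\Delta/\varepsilon))$ iterations, where $\kappa=L/\mu$.

Adaptive methods [4, 1] try a step $\eta_k=1/L_{k+1}$ and keep it if
$$f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),x_{k+1}-x_k\rangle+\frac{L_{k+1}}2\|x_{k+1}-x_k\|^2. \tag{3}$$
Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev [1] use an inexact composite version of this test to obtain an estimate governed by $\prod_k(1-\mu/L_k)$. In their experiments the adaptive method is markedly faster than the constant step, because many $L_k$ are smaller than $L$. Their theory does not say how large this gain can be. We ask whether steps satisfying (3) can achieve the rate of the fast gradient method [5].

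For quadratics, Chebyshev steps achieve this rate [6], and suitable orderings make them stable to perturbations [7, 8]. For general smooth convex functions, the silver schedule needs $O((LR^2/\varepsilon)^{0.787})$ steps [9]. Its exponent is optimal among predetermined schedules [10, 11], although adaptive steps can improve on it [12]. Full acceleration has been obtained asymptotically for separable functions with random steps [13], and for logistic regression on separable data with large constant steps [14, 15]. The guarantees in [9, 13–15] allow the objective to increase. We call a sequence (1) *monotone* if $f(x_{k+1})\le f(x_k)$ for all $k$.

We answer the question for three times continuously differentiable functions satisfying
$$0\preceq\nabla^2f(x)\preceq LI,\qquad |D^3f(x)[u,u,w]|\le M\|u\|_x^2\,\|w\| \tag{4}$$
for all $x,u,w$. Here $\|u\|_A^2=\langle Au,u\rangle$ and $\|u\|_x=\|u\|_{\nabla^2f(x)}$. The second condition is *quasi-self-concordance* [16, 17]. It holds for least squares, logistic regression and the soft maximum.

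Our results are the following, where $\widetilde O$ hides a fixed power of the logarithm of the number of iterations.

- On the class (4), an adaptive rule whose accepted steps all satisfy (3) needs
$$\widetilde O\Big(\sqrt{LR^2/\varepsilon}\;(1+MR)^{1/3}\Big)$$
gradient evaluations. If (2) also holds, it needs $\widetilde O\big(\sqrt\kappa\,[(1+MR)^{1/3}+\ln(\Delta/\varepsilon)]\big)$. The rule uses $L$ but not $M$, $R$, $\mu$ or function values (Theorem 1).
- For $MR\le(LR^2/\varepsilon)^{3/4}$ and large dimension, no monotone sequence (1) improves the first bound by more than a logarithmic factor in the worst case, however its steps are found (Theorem 2(i)). Throughout this range the bound is $\widetilde O((LR^2/\varepsilon)^{3/4})$, which is below the silver bound.
- Theorem 1 does not extend to the composite problems of [1]. The monotone projected gradient method needs $\Omega(\kappa^{3/4})$ steps on some box-constrained quadratics (Theorem 2(ii)).

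Our step sequence refines the Lebedev–Finogenov ordering [7]. Its analysis through products over consecutive steps follows the approach of Agarwal, Goel and Zhang [8], and adaptive restarting is a standard device [18]. The new ingredients are nested damping blocks, a perturbation estimate that loses only logarithms, and a restart test that charges each rejection to a later decrease of the gradient norm.

The lower bound combines a cap on the steps with a polynomial inequality, as Tsai et al. [19] do for predetermined schedules. Here the cap is enforced by one function for all monotone sequences. It has about $(MR)^{2/3}$ steep walls, the same count that appears for ball optimization oracles [20].

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. Gradient Method with Adaptive Restarts of a Step Sequence

We first study a fixed sequence of steps and then make the method adaptive. Fix $N\ge4$ and put $\ell=\lceil\log_2N\rceil$ and $J=\lceil\log_2\ell\rceil$. For $0<\beta\le\pi/2$, define finite sequences $W(m,\beta)$, called *words of level $m$*. A word of negative level is empty, $W(0,\beta)=(1/\sin^2\beta)$, and for $m\ge1$
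$$W(m,\beta)=W\Big(m-J,\frac\pi2\Big)\;W\Big(m-1,\frac{\pi-\beta}2\Big)\;W\Big(m-1,\frac\beta2\Big). \tag{5}$$
The three concatenated words are the *children* of $W(m,\beta)$. The last two give the usual Chebyshev splitting, and the first adds damping. The step sequence $h_0,h_1,\dots$ is the concatenation of the *root words* $W(0,\pi/2),W(1,\pi/2),\dots$. Put
$$a_k=\sqrt{h_k},\qquad t_n=\sum_{k<n}h_k,\qquad p_n(\lambda)=\prod_{k<n}(1-h_k\lambda).$$

**Lemma 1.** *Let $0\le\lambda\le1$.*

*(i) For $1\le n\le N$ we have $cn^2\le t_n\le Cn^2$, $t_{n+1}\le10t_n$ and $|p_n(\lambda)|\le(1+\lambda t_n/10)^{-1}$.*

*(ii) We have $1\le a_k\le2(k+1)$, and $\min\{a_j,a_k\}\le2(k-j)$ for $j<k$.*

*(iii) Let $0\le j<k\le N$, and let $b_{jk}=\max_{j<i<k}h_i$, with $b_{j,j+1}=0$. For $s\in\{0,1\}$,*
$$\lambda^{s/2}\prod_{j<i<k}|1-h_i\lambda|\le\frac{C\ell^{20}}{(k-j)^s}\Big(1+\frac{b_{jk}}{(k-j)^2}\Big).$$

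**Proof.** The length $\nu_m$ of a word of level $m$ satisfies $2\nu_{m-1}\le\nu_m\le2(1+2^{-J})\nu_{m-1}$. Hence $2^m\le\nu_m\le e2^m$ for $m\le\ell$. The first $N$ steps lie in root words of level at most $\ell$.

For a finite sequence $S$, write $P_S=\prod_{h\in S}(1-h\lambda)$, and let $\lambda=\sin^2\psi$ with $0\le\psi\le\pi/2$. The identity
$$1-\frac{\sin^22u}{\sin^2\beta}=\Big(1-\frac{\sin^2u}{\cos^2(\beta/2)}\Big)\Big(1-\frac{\sin^2u}{\sin^2(\beta/2)}\Big)$$
gives, by induction,
$$P_{W(m,\beta)}=\Big(1-\frac{\sin^2(2^m\psi)}{\sin^2\beta}\Big)D_m,\qquad D_0=1,\quad D_m=D_{m-1}^2\cos^2(2^{m-J}\psi)\,D_{m-J}.$$
The last two factors are omitted when $m<J$. In particular, $0\le D_m\le1$. For $\psi>0$, choose $l\ge0$ with $\pi/4<2^l\psi\le\pi/2$. Then $D_{l+J}\le1/2$. Since $D_{m+1}\le D_m^2$, for every $m$ we obtain
$$D_m\le2\cdot2^{-2^{m-l-J}}\le2\exp(-c2^m\sqrt\lambda/\ell). \tag{6}$$

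Call $W(m,\beta)$ *regular* if $\beta\ge\pi/4$. Root words and the first two children in (5) are regular. A regular word of level $m$ satisfies $|P_W|\le D_m$, and its last step $1/\sin^2(\beta/2^m)$ is at most $4^{m+1}$. By induction, every proper prefix of a word of level $m$ is a concatenation of at most $2m$ regular words.

(i) Differentiation at $\lambda=0$ shows that the steps of the root word of level $m$ sum to $4^m+e_m$. Here $e_0=0$ and $e_m\le2e_{m-1}+4^{m-J}+e_{m-J}$, so $0\le e_m\le4^m$. Suppose that the first $n$ steps contain exactly $m\ge1$ complete root words. Then $2^m-1\le n\le e2^{m+1}$ and
$$\frac{4^m-1}3\le t_n\le t_{n+1}\le\frac{10(4^m-1)}3.$$
Also $|p_n|\le F_m:=\prod_{l<m}\cos^2(2^l\psi)$. Since $\sin^2(2^l\psi)=4^l\lambda F_l$, we have
$$F_{l+1}=F_l(1-4^l\lambda F_l)\le\frac{F_l}{1+4^l\lambda F_l}.$$
Thus $F_m\le(1+\lambda(4^m-1)/3)^{-1}$, which proves (i).

(ii) Let $W_k$ be the largest word ending at position $k$. It is not a last child, so it is regular. If its level is $l_k$, then $a_k\le2^{l_k+1}\le2(k+1)$.

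Let $j<k$. If $W_j$ and $W_k$ are disjoint, then $k-j\ge2^{l_k}$. Otherwise $W_k$ contains $W_j$ and its next sibling, whose level is at least $l_j$. Then $k-j\ge2^{l_j}$.

(iii) Put $\Pi_m=\prod_{l=1}^m(1+17\min\{1,4^l\lambda\})\le C(1+4^m\lambda)^3$. We claim that a nonempty suffix $S$ of $W(m,\beta)$, with last step $b$, satisfies
$$|P_S|\le(1+\lambda b)\Pi_m.$$
If $m\ge1$ and $S$ is longer than the last child, we claim this bound with an additional factor $D_{m-1}$.

The case $m=0$ is clear, and suffixes of the last child are covered by induction. Any other $S$ consists of a suffix of a regular child, possibly the middle child, and the last child. Put $\chi=4^m\lambda$. We have $b\ge4^m/\beta^2$, and therefore $1/\sin^2(\beta/2)\le1+4/\beta^2\le1+4^{1-m}b$. Also $\sin^2(2^{m-1}\psi)\le\min\{1,\chi/4\}$. By induction,
$$|P_S|\le\Pi_{m-1}(1+\chi)\big(1+\min\{1,\chi/4\}+\lambda b\min\{4/\chi,1\}\big)D_{m-1}.$$
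For $\chi\le1$, the product of the two middle factors is at most $(1+3\chi)(1+\lambda b)$. For $\chi>1$, it is at most $4\chi+8\lambda b\le18\lambda b$, because $\chi\le\beta^2\lambda b$. This proves the claim.

Apply the claim to the smallest word having $S$ as a suffix. If $S$ has length $r$, then (6) gives
$$|P_S|\le C(1+\lambda b)(1+\lambda r^2)^3\exp(-cr\sqrt\lambda/\ell). \tag{7}$$

The assertion (iii) is trivial for $k=j+1$. Otherwise take the largest word that contains position $j+1$ and ends before position $k$. The sequence $(h_i)_{j<i<k}$ is a suffix of this word followed by at most $3\ell$ regular words. If those words have total length $r'>0$, one has length at least $r'/(3\ell)$. Their product is therefore at most $2\exp(-cr'\sqrt\lambda/\ell^2)$ in absolute value. With $x=(k-j)\sqrt\lambda$, this and (7) give
$$\prod_{j<i<k}|1-h_i\lambda|\le C\Big(1+\frac{b_{jk}}{(k-j)^2}\Big)(1+x^2)^4e^{-cx/\ell^2}.$$
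Multiply by $\lambda^{s/2}=x^s/(k-j)^s$ and maximize over $x\ge0$. ∎

The next lemma controls perturbations. Fix $1\le n\le N$, put $a_{-1}=2n$, and define
$$V_k=\frac1n\sum_{i=-1}^{k-1}\frac{a_i}{k-i}\ \ge\ \frac2{k+1},\qquad 0\le k\le n.$$

**Lemma 2.** *We have $\sum_{k<n}h_kV_k\le Cn\ell^3$. Moreover, let $0\preceq A\preceq I$, $k\le n$ and*
$$w_0=0,\qquad w_{j+1}=(I-h_jA)w_j+h_j\xi_j,\qquad \|\xi_j\|\le\zeta V_j\quad(j<k).$$
*Then $\|w_k\|\le C\ell^{25}n\zeta$ and $\|w_k\|_A\le C\ell^{25}n\zeta V_k$.*

**Proof.** For $-1\le j<i<n$ we have $a_j,a_i\le2n$ and $\min\{a_j,a_i\}\le2(i-j)$. Among $m$ consecutive indices, the $r$-th largest value of $a_i$ is thus at most $2m/(r-1)$ for $r\ge2$. After removal of the largest value, the others satisfy
$$\sum a_i\le Cm\ell,\qquad \sum a_i^2\le Cm^2. \tag{8}$$

Let $\mathcal I$ be a set of indices below $j<n$, and suppose that $a_i\le B$ on $\mathcal I\cup\{j\}$. Split $\mathcal I$ into groups according to the dyadic size of $j-i$. The largest element of a group satisfies $a_ja_i/(j-i)\le2B$, and (8) bounds the rest. Hence
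$$a_j\sum_{i\in\mathcal I}\frac{a_i}{j-i}\le CB\ell^2. \tag{9}$$
In particular, $a_jV_j\le C\ell^2$. Since $\sum_{0\le j<n}a_j\le Cn\ell$, the first assertion follows.

For $0\le i<n$, define
$$\Omega_i=\sum_{j\ge0,\ 1\le i-j<a_i/4}\frac{h_jV_j}{(i-j)^2}.$$
Take $j$ from this sum and put $m=i-j$. Every index $l\in[i-2m,i)$ has $2(i-l)<a_i$, so $a_l\le2(i-l)\le4m$. By (9), these indices contribute at most $Cm\ell^2/(na_j)$ to $V_j$. Earlier indices have $j-l\ge(i-l)/2$ and contribute at most $2V_i$. Therefore
$$\frac{h_jV_j}{m^2}\le2V_i\frac{a_j^2}{m^2}+\frac{C\ell^2a_j}{nm}.$$
Sum over dyadic groups of $m$, using (8) and $a_j\le2m$. We obtain $\Omega_i\le C\ell V_i+C\ell^4/n$, and so $a_i\Omega_i\le C\ell^4$.

It follows that, for $s\in\{0,1\}$,
$$\sum_{0\le j<k}\Big(1+\frac{b_{jk}}{(k-j)^2}\Big)\frac{h_jV_j}{(k-j)^s}\le C\ell^4\sum_{0\le i<k}\frac{a_i}{(k-i)^s}. \tag{10}$$
Indeed, terms with $b_{jk}\le16(k-j)^2$ are bounded using $a_jV_j\le C\ell^2$. In any other term, $b_{jk}=h_i$ for some $j<i<k$ with $a_i>4(i-j)$. The terms assigned to a given $i$ sum to at most $2h_i\Omega_i/(k-i)^s$.

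The right-hand side of (10) is at most $C\ell^5n$ for $s=0$ and at most $C\ell^4nV_k$ for $s=1$. It remains to apply Lemma 1(iii) to
$$w_k=\sum_{j<k}\ \prod_{j<i<k}(I-h_iA)\,h_j\xi_j.\qquad ∎$$

We now turn to the objective. Polarization and integration of (4) give the standard consequences
$$\|D^3f(x)[u,u']\|\le M\|u\|_x\|u'\|_x,\qquad \nabla^2f(y)\preceq e^{M\|x-y\|}\nabla^2f(x). \tag{11}$$

**Lemma 3.** *Let $A=\frac1T\int_0^T\nabla^2f(x_0-tv)\,dt$. If $0\le t\le T$ and $M\|z\|\le1$, then for every $u$*
$$\|(\nabla^2f(x_0-tv-z)-A)u\|\le eM\,(T\|v\|_A+\|z\|_A)\,\|u\|_A.$$

**Proof.** Let $A(z)$ be the average Hessian on the segment translated by $-z$. By (11), $A(sz)\preceq eA$ for $0\le s\le1$. Integrate the first inequality in (11) along the translated segment and apply the Cauchy–Schwarz inequality:
$$\|(\nabla^2f(x_0-tv-z)-A(z))u\|\le MT\|v\|_{A(z)}\|u\|_{A(z)}\le eMT\|v\|_A\|u\|_A.$$
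In the same way,
$$\|(A(z)-A)u\|\le M\int_0^1\|z\|_{A(sz)}\|u\|_{A(sz)}\,ds\le eM\|z\|_A\|u\|_A.\qquad ∎$$

For $T>0$, let $x-Tv$ be the minimizer of $f+\|\cdot-x\|^2/(2T)$, so that $v=\nabla f(x-Tv)$. Define
$$Q(x,T)=\langle\nabla f(x),\nabla f(x)-v\rangle.$$
This quantity is used only in the analysis. When it is small, the fixed sequence behaves as it would on a quadratic.

**Lemma 4.** *Let (4) hold with $L=1/2$, and let $x_{k+1}=x_k-h_kg_k$, where $g_k=\nabla f(x_k)$. There is $\Lambda=C\ell^{62}$ with the following property. If $1\le n\le N$, $T=t_n$ and*
$$\Lambda\,Q(x_0,T)\le\min\{\|g_0\|^2,(MT)^{-2}\}, \tag{12}$$
*then $\bar g=(x_0-x_n)/T$ satisfies*
$$\langle g_n,g_{n-1}\rangle\ge\tfrac12\|g_{n-1}\|^2,\qquad \|g_n-\bar g\|^2\le100\,(\|g_0\|^2-\|g_n\|^2). \tag{13}$$

**Proof.** Write $Q=Q(x_0,T)$. Take $v$ from its definition and $A$ from Lemma 3. Then $g_0-v=TAv$, and
$$Q=\langle g_0,TA(I+TA)^{-1}g_0\rangle=T\|v\|_A^2+\|g_0-v\|^2. \tag{14}$$
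Put $\hat g_k=p_k(A)g_0$ and $\chi=\lambda T$. Since $|p_k|\le1$, we have $|p_j-p_k|\le\min\{2,\chi\}$ for $j,k\le n$. Lemma 1(i) gives $(1/T+\lambda)p_k^2\le C/(k+1)^2$. Using (14), we obtain
$$\|\hat g_k-v\|\le\|p_k(A)(g_0-v)\|+\|(I-p_k(A))v\|\le3\sqrt Q,\qquad \|\hat g_k\|_A\le C\sqrt Q\,V_k.$$

Let $\theta=c_0\ell^{-3}$, where $c_0$ is a small absolute constant. We prove by induction that $w_k=g_k-\hat g_k$ satisfies
$$\|w_k\|\le\theta\sqrt Q,\qquad \|w_k\|_A\le\theta\sqrt Q\,V_k\qquad(0\le k\le n). \tag{15}$$
This is clear for $k=0$. Assume it up to an index $k<n$. For $j\le k$, every point of $[x_j,x_{j+1}]$ has the form $x_0-tv-z$, where
$$z=\sum_{i<j}h_i(g_i-v)+(t-t_j)(g_j-v),\qquad t_j\le t\le t_{j+1}.$$
Thus $\|z\|\le4T\sqrt Q$, which gives $M\|z\|\le1$ by (12). By Lemma 2 and (14), $T\|v\|_A+\|z\|_A\le Cn\ell^3\sqrt Q$.

Let $\bar A_j$ be the average Hessian on $[x_j,x_{j+1}]$. Then
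$$w_{j+1}=(I-h_jA)w_j+h_j\xi_j,\qquad \xi_j=(A-\bar A_j)g_j,$$
and Lemma 3 gives $\|\xi_j\|\le CMn\ell^3QV_j$. By Lemma 2, (15) holds for $k+1$ with $\theta$ replaced by
$$C\ell^{28}Mn^2\sqrt Q\le C\ell^{28}\Lambda^{-1/2}.$$
This is at most $\theta$ when the constant in $\Lambda$ is large enough. The induction is complete.

All $g_k$ are now within $4\sqrt Q$ of $v$. For $\Lambda\ge24^2$, any two of them differ by at most $\|g_0\|/3$. Hence $\|g_n-g_{n-1}\|\le\|g_{n-1}\|/2$, which proves the first inequality in (13).

For the second inequality, use the identity
$$\|g_0\|^2-\|g_n\|^2=2\langle g_0-g_n,\bar g\rangle+\|g_0-\bar g\|^2-\|g_n-\bar g\|^2. \tag{16}$$
Since $\|\bar g-v\|\le4\sqrt Q$, (11) gives
$$\langle g_0-g_n,\bar g\rangle=\int_0^T\|\bar g\|_{x_0-t\bar g}^2\,dt\ge e^{-4/\sqrt\Lambda}\,T\|\bar g\|_A^2.$$
Put $\tilde g=T^{-1}\sum_{k<n}h_k\hat g_k$. Then $g_0-\hat g_n=TA\tilde g$, and
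$$\|g_0\|^2-\|\hat g_n\|^2=2T\|\tilde g\|_A^2+\|g_0-\tilde g\|^2-\|\hat g_n-\tilde g\|^2. \tag{17}$$
The left-hand side is at least $Q/10$, because $1-p_n^2\ge\chi/(10+\chi)$.

Each of $T\|\tilde g\|_A^2$, $\|g_0-\tilde g\|^2$ and $\|\hat g_n-\tilde g\|^2$ is at most $6Q$. To see this, note that the corresponding spectral multipliers are bounded by $\min\{\chi,4/\chi\}$ or $\min\{4,\chi^2\}$, and both are at most $6\chi/(1+\chi)$.

By (15) and Lemma 2, each of $\|g_n-\hat g_n\|$, $\|\bar g-\tilde g\|$ and $\sqrt T\|\bar g-\tilde g\|_A$ is at most $Cc_0\sqrt Q$. Compare (16) with (17), choosing first $c_0$ small and then the constant in $\Lambda$ large. We obtain
$$\|g_0\|^2-\|g_n\|^2\ge Q/12,\qquad \|g_n-\bar g\|^2\le7Q,$$
which completes the proof. ∎

The adaptive method checks (13) at every trial and restarts the sequence when the check fails. An accepted step is never undone.

> **Algorithm 1.** Monotone gradient method with restarts.
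>
> Input: $x_0$, $L$, $N\ge4$. Set $x=y=x_0$, $k=0$, $t=0$.
>
> Repeat $N$ times:
>
> 1. Put $\eta=h_k/(2L)$ and $x^+=x-\eta\nabla f(x)$.
> 2. Check the inequalities
> $$\langle\nabla f(x^+),\nabla f(x)\rangle\ge\tfrac12\|\nabla f(x)\|^2,$$
> $$\Big\|\nabla f(x^+)-\frac{y-x^+}{t+\eta}\Big\|^2\le100\,\big(\|\nabla f(y)\|^2-\|\nabla f(x^+)\|^2\big).$$
> 3. If both hold, set $x\leftarrow x^+$, $t\leftarrow t+\eta$, $k\leftarrow k+1$. Otherwise set $y\leftarrow x$, $t\leftarrow0$, $k\leftarrow0$.
>
> Output: $\hat x=x$.

**Theorem 1.** *Let $f$ satisfy (4) and have a minimizer. Algorithm 1 evaluates $N+1$ gradients, and each accepted step satisfies (3) with $L_{k+1}=1/\eta$. For an absolute constant $C$:*

*(i) The output satisfies*
$$f(\hat x)-f^*\le\min\Big\{\frac{2LR^2}N,\ \frac{LR^2(1+MR)^{2/3}\log_2^CN}{N^2}\Big\}.$$

*(ii) If (2) holds on $\{x:f(x)\le f(x_0)\}$, then also*
$$f(\hat x)-f^*\le\Delta\exp\Big((1+MR)^{1/3}-\frac N{\sqrt\kappa\,\log_2^CN}\Big).$$

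**Proof.** Dividing $f$ by $2L$ leaves $M$ and the iterates unchanged, so assume $L=1/2$. By convexity, the first check implies
$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2,$$
which is (3). It follows that
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\eta\,(f(x^+)-f^*).$$
All accepted points therefore lie within distance $R$ of $x^*$. If $\mathcal T$ is the sum of the accepted steps, then
$$f(\hat x)-f^*\le\frac{R^2}{2\mathcal T},\qquad\text{and under (2),}\quad f(\hat x)-f^*\le\Delta e^{-\mu\mathcal T}. \tag{18}$$

A trial with $k=0$ has $\eta=1$ and is always accepted. Indeed, for the gradients $g$ and $g^+$ before and after it, smoothness and cocoercivity give $\|g^+-g\|\le\|g\|/2$ and $\|g\|^2-\|g^+\|^2\ge3\|g^+-g\|^2$. Hence $\mathcal T\ge N/2$, which proves the first bound in (i).

Divide the run into *epochs*. Each ends with a rejection, except possibly the last. Let epoch $i$ lead from $y_i$ to $y_{i+1}$, let $T_i\ge1$ be the sum of its accepted steps, and put $G_i=\|\nabla f(y_i)\|^2$. The second check makes $G_i$ nonincreasing. By Lemma 1(i),
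$$N\le C\sum_i\sqrt{T_i}. \tag{19}$$
Put $\bar g_i=(y_i-y_{i+1})/T_i$. Convexity and the second check give
$$f(y_i)-f(y_{i+1})\ge T_i\langle\nabla f(y_{i+1}),\bar g_i\rangle\ge\frac{T_i}2\big(\|\bar g_i\|^2+G_{i+1}-100(G_i-G_{i+1})\big). \tag{20}$$

*A rejection forces a later decrease of $G_i$.* Suppose that epoch $i$ ends with a rejection, and let $T'\le10T_i$ be $T_i$ plus the rejected step. By Lemma 4, condition (12) fails for $(y_i,T')$. Take $j$ with $S:=T_i+\dots+T_{j-1}\ge20T_i$, and put $\delta=G_i-G_j$. Summing (20) gives
$$f(y_i)-f(y_j)\ge\frac{\|y_i-y_j\|^2}{2S}+\frac S2(G_i-101\delta).$$
Let $g=\nabla f(y_i)$ and $v=\nabla f(y_i-T'v)$. Convexity at $y_i$ and at $y_i-T'v$ gives
$$f(y_i)-f(y_j)\le T'\langle g-v,v\rangle+\langle v,y_i-y_j\rangle\le\frac S2\langle g,v\rangle+\frac{\|y_i-y_j\|^2}{2S}.$$
Here we used $T'\le S/2$ and $\langle g-v,v\rangle\ge0$. Thus $101\delta\ge Q(y_i,T')$, and
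$$G_i-G_j\ge\frac c\Lambda\min\{G_i,(MT_i)^{-2}\}. \tag{21}$$

*Counting the epochs.* Assume $f(\hat x)-f^*>\varepsilon>0$, and put $\gamma_s^2=(201/202)^sG_1$ for $s\ge0$. *Stage $s$* consists of the epochs that end with a rejection and satisfy
$$\gamma_{s+1}^2<G_{i+1}\le G_i\le\gamma_s^2.$$
These epochs are consecutive. Let $\tau_s$ be the sum of their $T_i$. By (20), each decreases $f$ by at least $T_i\gamma_s^2/4$. At the start of the stage, $f-f^*\le\gamma_sR$. Under (2), also $f-f^*\le\gamma_s^2/(2\mu)$. Therefore
$$\tau_s\le4R/\gamma_s,\qquad\text{and under (2),}\quad\tau_s\le2/\mu. \tag{22}$$

For a power of two $H$, consider the epochs of stage $s$ with $H\le T_i<2H$. There are at most $\tau_s/H$ of them. Split them into successive groups of 40 and apply (21) to the first epoch of each full group. The total decrease of $G_i$ is at most $\gamma_s^2$, so their number is also at most $C\Lambda(1+M^2\gamma_s^2H^2)$. Consequently,
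$$\sum_{i\in\text{stage }s}\sqrt{T_i}\le C\Lambda\sum_{H\le\tau_s}\sqrt H\Big(1+\min\Big\{\frac{\tau_s}H,M^2\gamma_s^2H^2\Big\}\Big)\le C\Lambda\sqrt{\tau_s}\big(1+(M\gamma_s\tau_s)^{1/3}\big). \tag{23}$$
The last inequality follows by summing two geometric series that meet at $H^3=\tau_s/(M\gamma_s)^2$.

Let $S_0$ be the number of $s$ with $\gamma_s^2\ge\min_iG_i$. At most $S_0+1$ epochs belong to no stage. They contribute at most $\sqrt{(S_0+1)\mathcal T}$ to the sum in (19).

(i) Put $K=LR^2/\varepsilon>2$. We have $\varepsilon^2/R^2<G_i\le L^2R^2$, so $S_0\le C\ln K$. Sum (23) over $\gamma_s>\varepsilon/R$, using (22) and (18):
$$N\le C\sqrt K\big(\Lambda(1+MR)^{1/3}+\sqrt{\ln K}\big).$$
Either $N\le\sqrt K$ or $\ln K\le C\ell$. In both cases, $N\le C\Lambda\sqrt K(1+MR)^{1/3}$. Letting $\varepsilon$ increase to $f(\hat x)-f^*$ proves (i).

(ii) Now $2\mu\varepsilon<G_i\le2L\Delta$, so $S_0\le C\ln(e\kappa\Delta/\varepsilon)$. Since $\gamma_s\le LR$ and $\gamma_s\tau_s\le\min\{4R,2\gamma_s/\mu\}$,
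$$\sum_s(M\gamma_s\tau_s)^{1/3}\le C(MR)^{1/3}\ln(e\kappa).$$
Together with (18), (19), (22) and (23), this gives
$$N\le C\Lambda\sqrt\kappa\,\big(\ln(e\kappa\Delta/\varepsilon)+(MR)^{1/3}\ln(e\kappa)\big).$$
Either $N\le\sqrt\kappa$ or $\ln\kappa\le C\ell$. In both cases,
$$N\le C\ell\Lambda\sqrt\kappa\,\big((1+MR)^{1/3}+\ln(\Delta/\varepsilon)\big),$$
and (ii) follows in the same way. ∎

## 3. Lower Bounds for Monotone Gradient Methods

In the next theorem, the function is fixed before the steps are chosen. The bounds therefore apply to every monotone line search, deterministic or randomized, whatever information it uses.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa=L/\mu\ge\kappa_0$ and $R>0$, in dimension $O(\kappa^2)$.*

*(i) Let $MR\ge\ln^3\kappa$. There are a $\mu$-strongly convex function $f$ satisfying (4) and a point $x_0$ with $\|x_0-x^*\|=R$ such that every monotone sequence (1) with $f(x_N)-f^*<\mu R^2/100$ has*
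$$N\ge c\sqrt\kappa\,\min\{(MR/\ln\kappa)^{1/3},\ \kappa^{1/4}\}.$$

*(ii) There are a quadratic $f$ with Hessian spectrum in $[\mu,L]$, a set $X$ defined by upper bounds on some coordinates, and a point $x_0\in X$ at distance $R$ from the minimizer on $X$, with the following property. Every monotone sequence*
$$x_{k+1}=\operatorname{proj}_X(x_k-\eta_k\nabla f(x_k)),\qquad\eta_k\ge0,$$
*with $f(x_N)-\min_Xf<\mu R^2/100$ has $N\ge c\kappa^{3/4}$.*

**Proof.** Assume $L=1$, so $\mu=1/\kappa$. It suffices to construct an example with some initial distance $R_0$. The substitution $f\mapsto\alpha^2f(\cdot/\alpha)$ then gives the required distance and preserves $L$, $\mu$ and the product $MR$.

(i) Put $\omega=\ln\kappa$ and $m=\lfloor\min\{(MR/\omega)^{2/3},\sqrt\kappa\}\rfloor$. Then $m^2\mu\le1$, and $m/\ln\kappa$ is as large as we wish if $\kappa_0$ is large. Define
$$\Psi(s)=\frac1{2\omega}\int_{-\infty}^s\ln(1+e^{\omega r})\,dr.$$
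This function satisfies
$$0<\Psi''\le\tfrac12,\quad|\Psi'''|\le\omega\Psi'',\quad\frac{s_+}2\le\Psi'(s)\le\frac{e^{\omega s}}{2\omega},\quad\frac{s_+^2}4\le\Psi\le(\Psi')^2+\frac{\Psi'}\omega. \tag{24}$$
The last inequality follows by differentiation from $\ln(1+E)\le E$.

Let $d=\lceil4\kappa^2\rceil$ and $\lambda_j=\mu+j(1-\mu)/d$ for $0\le j\le d$. Consider
$$f(u,y)=\sum_{i=1}^m\Big[\frac\mu2(u_i-4m)^2+\Psi(u_i-i)\Big]+\frac12\sum_{j=0}^d\lambda_jy_j^2.$$
Start from $u=0$ and $y_j=\sqrt{\mu/(d+1)}$. The function is $\mu$-strongly convex and satisfies (4) with constants $1$ and $\omega$.

The sign of the derivative shows that $i-2\le u_i^*\le i+1$. Thus $R_0^2\le m^3$ and $\omega R_0\le MR$, as required. Also $f(x_0)\le9m^3\mu$, and every term of $f$ is nonnegative. At each point of a monotone sequence, (24) therefore gives $u_i\le m+6\sqrt m\le2m$. Putting $\gamma_i=\mu(4m-u_i)$, we have
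$$\gamma_i\ge2m\mu,\qquad\sum_i\gamma_i^2\le18m^3\mu^2. \tag{25}$$

Define $r_0=0$ and $r_{k+1}=r_k+\mu\eta_k(4m-r_k)$. This is the motion of a coordinate $u_i$ without the wall $\Psi$. Put $H=160\kappa/m$. We show by induction that $\eta_k\le H$ as long as $r_0,\dots,r_k<m/4$.

Suppose that the earlier steps are at most $H$. Since $\mu H\le1$, we have $r_0\le\dots\le r_k$. For a coordinate with $i\ge r_k+2$, induction on $j\le k$ gives
$$0\le r_j-u_i^{(j)}\le\mu. \tag{26}$$
Indeed, the next difference is a convex combination of the current difference and $\Psi'(u_i^{(j)}-i)/\mu\in[0,\mu]$.

Consider a step $\eta>H$ from $x_k$, and put $D=m\mu\eta>160$. Write $P_i=\Psi'(u_i-i)$ and $s_i=P_i-\gamma_i$. The $i$-th bracket of $f$ changes by
$$\gamma_i\eta s_i+\frac\mu2\eta^2s_i^2+\Psi(u_i-i-\eta s_i)-\Psi(u_i-i).$$
By (24), $\Psi(u_i-i)\le2s_i^2+2\gamma_i^2+P_i/\omega$. We also have $\mu\eta^2\ge4$, $\gamma_i\eta\ge1/\omega$ and $\eta\ge2$. The change is therefore at least
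$$\Psi(u_i-i-\eta s_i)-2\eta\gamma_i^2.$$
By (25), the negative terms sum to at least $-36D$. For $i=\lceil r_k\rceil+2$, (26) gives $u_i-i\ge-4$ and $s_i\le-m\mu$. For this index the term $\Psi(u_i-i-\eta s_i)$ is at least $(D-4)^2/4$.

The $y$-part of $f$ decreases by at most $\mu/2$. Coordinates with $\lambda_j\le2/H$ have not grown during the earlier steps, and all other coordinates do not shrink under the step $\eta$. The total change of $f$ is thus at least
$$(D-4)^2/4-36D-1>0.$$
This contradicts monotonicity and proves $\eta_k\le H$.

Let $n$ be the first index with $r_n\ge m/4$. For $k<n$ and $i\ge m/2$, (26) gives $u_i^*-u_i^{(k)}\ge m/4-2\ge m/5$. Strong convexity yields
$$f(x_k)-f^*\ge\mu m^3/100\ge\mu R_0^2/100.$$
Hence $n$ exists and $n\le N$. Since $r_n\le4m\mu\sum_{k<n}\eta_k$, we have $\sum_{k<n}\eta_k\ge\kappa/16$.

It remains to prove $n\ge c\sqrt{m\kappa}$, and we may assume $n\le\kappa$. Put $p(\lambda)=\prod_{k<n}(1-\eta_k\lambda)$. From $f(x_n)\le f(x_0)$ we get $p(\lambda_j)^2\le Cm^3(d+1)\kappa\le\kappa^5$. Markov's inequality [21] states that
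$$\max_{[\mu,1]}|p'|\le\frac{2n^2}{1-\mu}\max_{[\mu,1]}|p|.$$
As $d\ge4n^2$, it follows that $\max_{[\mu,1]}|p|\le\kappa^3$.

Chebyshev's inequality [21] states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $\cosh(n\operatorname{arcosh}|z|)$ at real $z$ with $|z|\ge1$. Apply it at $\lambda=-1/H$, which corresponds to $|z|\le1+8/H$. Since $1+x\ge2^x$ on $[0,1]$,
$$2^{m/2560}\le\prod_{k<n}(1+\eta_k/H)=p(-1/H)\le\kappa^3e^{4n/\sqrt H}.$$
Therefore $n\ge cm\sqrt H\ge c\sqrt{m\kappa}$, which proves (i).

(ii) Take $m=\lfloor\sqrt\kappa\rfloor$ and keep the same $y$-part. Replace the $i$-th bracket by
$$\frac\mu2(u_i-4m)^2+\frac\mu2(z_i-4m)^2+\frac18(u_i-z_i)^2,$$
with the constraint $z_i\le i$. Start from $u=z=0$. The Hessian spectrum lies in $[\mu,1]$, and the minimizer has $z_i^*=i$ and $i\le u_i^*\le i+1$. Again $R_0^2\le m^3$, and now $f(x_0)\le17m^3\mu$. In place of (26), every pair with $i\ge r_k$ satisfies $u_i=z_i=r_k$ exactly.

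Only the bound $\eta_k\le H$ needs a new argument. For one pair, put
$$\gamma=\mu(4m-u),\qquad\gamma'=\mu(4m-z)>0,\qquad P=(u-z)/4,\qquad s=P-\gamma.$$
Then $\gamma'-\gamma=4\mu P$. A step $\eta>H$ gives $u^+=u-\eta s$ and $z^+\le z+\eta(P+\gamma')$. The bracket changes by at least
$$\frac{(u^+-z^+)^2}8-\eta(\gamma^2+\gamma'^2)-(2+4\mu\eta)P^2+\frac\mu2\eta^2s^2\ \ge\ \frac{(u^+-z^+)^2}8-2\eta(\gamma^2+\gamma'^2).$$
Here we used $P^2\le2s^2+2\gamma^2$ and $4+8\mu\eta\le\min\{\eta,\mu\eta^2/2\}$.

With $D=m\mu\eta$ as before, the negative terms sum to at least $-68D$. For $i=\lfloor r_k\rfloor+1$, we have $u_i^+-z_i^+\ge3D-1$. The total change of $f$ is at least $(3D-1)^2/8-68D-1>0$. Hence $\eta_k\le H$, and the rest of the proof of (i) gives $N\ge c\sqrt{m\kappa}\ge c\kappa^{3/4}$. ∎

To compare the two theorems, let $K=LR^2/\varepsilon$ be large and take $\mu=200\varepsilon/R^2$. For $\ln^3K\le MR\le K^{3/4}$, Theorem 2(i) gives
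$$N\ge c\sqrt K\,(MR/\ln K)^{1/3}.$$
For smaller $MR$, the classical quadratic example gives $N\ge c\sqrt K$ for every sequence (1) [5, Theorem 2.1.7]. Thus Theorem 1(i) is optimal up to a power of $\ln K$ for all $MR\le K^{3/4}$.

## 4. Examples

We evaluate the bounds for three families, assuming that a minimizer exists. The optimality statement concerns the whole class (4), not each family. No numerical experiments are reported.

*Least squares and its nonlinear versions.* Let $f(x)=\varphi(Bx)$, where $\varphi\in C^3$ is $\sigma$-strongly convex, has Lipschitz gradient, and satisfies $\|D^3\varphi\|\le L_2$. Then (4) holds with $M=L_2\|B\|/\sigma$. Condition (2) holds with $\mu=\sigma s^2$, where $s$ is the smallest positive singular value of $B$ [3]. Since $M$ does not depend on $s$, for bounded $MR$ the complexity is $\widetilde O(\sqrt\kappa\ln(e\Delta/\varepsilon))$, however ill-conditioned $B$ is. The experiment in [1] corresponds to $M=0$.

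*Logistic regression.* For $f(x)=\frac1q\sum_{i=1}^q\ln(1+e^{-\langle b_i,x\rangle})$ with $\|b_i\|\le1$, one can take $L=1/4$ and $M=1$. For $R\ge1$, Algorithm 1 needs $\widetilde O(R^{4/3}\varepsilon^{-1/2})$ gradients. Separability of the data is not required.

*Soft maximum.* For $f(x)=\rho\ln\sum_{i=1}^q\exp((\langle b_i,x\rangle-c_i)/\rho)$ with $\|b_i\|\le1$ and $q\ge2$, one can take $L=1/\rho$ and $M=2/\rho$. With $\rho=\varepsilon/(2\ln q)$ and $R\ge\varepsilon$, the maximum of the affine functions is minimized to accuracy $\varepsilon$ after $\widetilde O((R/\varepsilon)^{4/3}\ln^{5/6}q)$ gradients. The standard bound for the constant step is $O((R/\varepsilon)^2\ln q)$.

## Conclusion

On smooth quasi-self-concordant convex functions, steps that pass the usual descent test can give the gradient method the accuracy exponent of the fast gradient method. For $MR\le(LR^2/\varepsilon)^{3/4}$, the worst-case price of using monotone gradient steps is the factor $(1+MR)^{1/3}$, up to logarithms. With box constraints, the $\sqrt\kappa$ rate is unattainable for such steps even on quadratics.

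The upper bound assumes exact gradients and a known bound $L$, and the power of the logarithm in it is large and has not been optimized. For $MR>(LR^2/\varepsilon)^{3/4}$ and for composite problems, we prove a lower bound of order $(LR^2/\varepsilon)^{3/4}$ up to logarithms, but no matching upper bound.
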